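\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}

\title{Spectral Complexity Bounds for Complex-valued Neural Networks without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chen, He, Lei and Tao bounded the generalization error of complex-valued neural networks (CVNNs) in terms of their spectral complexity. Their proof, like the real-valued proof of Bartlett, Foster and Telgarsky, covers the network layer by layer using Maurey's sparsification lemma. This paper gives a short proof that constructs no cover. In each weight matrix we delete the rows of small norm and add Gaussian noise to the others. A second moment computation, Jensen's inequality and a telescoping sum then bound the Rademacher complexity. The resulting bound is stronger than the original: its constant is smaller, and a plain sum over the layers replaces the $\ell_{2/3}$ quasi-norm, which saves a factor of up to the square root of the depth. Because the perturbation does not depend on the data, the argument also applies to sequential samples.
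\end{abstract}

\section{Introduction}

Complex-valued neural networks (CVNNs) have complex weights and activations, which suits them to signals that carry a phase as well as an amplitude. They are used in both recurrent and convolutional architectures \citep{arjovsky,trabelsi}.

\citet{chen} proved a generalization bound for these networks. It scales with the spectral complexity, which is the product of the layers' Lipschitz constants times a factor built from $(2,1)$ norms. The width enters explicitly only through a logarithm. Their proof adapts that of \citet{bartlett}, which is the simplest earlier route to such a bound that we know. Maurey's lemma covers the outputs of one layer on the sample. An induction builds a new cover over every element of the preceding one, and the radii of all these covers are optimized. The final cover is transferred to the loss class and inserted into Dudley's entropy integral.

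We replace the construction of covers by one explicit formula, \eqref{eq:perturb} below. It perturbs all layers independently, with a single parameter and without reference to the sample. Its effect on the output and its relative entropy are both computed row by row. A telescoping sum over the noise level completes the proof. This last step is a form of chaining, and we prove it in full. The only result of learning theory that we quote is the textbook passage from Rademacher complexity to generalization error, which the earlier proofs also quote.

Section 2 reviews related work, and Section 3 fixes the notation. Section 4 states the theorems and the lemmas behind them, and Section 5 concludes. Appendix A contains the complete proof of the main theorem. Appendices B and C, on sequential data and on the scope of the statement, are not needed for it.

\section{Motivation and Related Works}

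\citet{bartlett} introduced the spectral complexity, building on the covering bounds of \citet{zhang} for linear classes. They asked whether their bound has a proof that does not invoke covering numbers. \citet{neyshabur} gave a PAC-Bayesian analysis based on isotropic Gaussian perturbations of the weights, and \citet{yi} extended it to anisotropic perturbations. The approach of Neyshabur et al.\ is the closest to ours in spirit. However, their bound has $\sqrt{W}$ times the Frobenius norm in place of the $(2,1)$ norm, where $W$ is the width, so it does not give the theorem considered here.

Random approximations of networks have been used in several other forms. \citet{zhou} combine pruning, Gaussian noise on the surviving weights and a mixture prior; see also \citet{hayou}. \citet{daniely} use random sketches that do not depend on the data, for smooth activations. \citet{shamir} estimates each layer without bias and adds up squared errors through Lipschitz activations, as we do in Step II. He treats Frobenius norm constraints, uses covers and Dudley's integral, and obtains a sample complexity that is quartic in the inverse accuracy.

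Chaining with relative entropy goes back to \citet{audibert}, and was developed further by \citet{asadi} and \citet{clerico}. Our Lemma \ref{lem:change} is a standard consequence of the Donsker--Varadhan inequality. What we add is the particular perturbation: a row receives noise whose \emph{variance} is proportional to its \emph{norm}. This choice lets these familiar tools reach the $(2,1)$ norm.

\section{Preliminaries}

\subsection{The Model Construction}

A network with $L$ layers has weights $\cA=(A_1,\dots,A_L)$, where $A_i\in\C^{d_i\times d_{i-1}}$, and computes
\[
F_{\cA}(z)=\sigma_L\bigl(A_L\,\sigma_{L-1}(A_{L-1}\cdots\sigma_1(A_1z))\bigr).
\]
Each activation $\sigma_i:\C^{d_i}\to\C^{d_i}$ is fixed, satisfies $\sigma_i(0)=0$, and is $\rho_i$-Lipschitz for the Euclidean norm, with $\rho_i>0$. It need not be holomorphic or act coordinatewise. We put $W=\max\{d_0,\dots,d_L\}$.

\subsection{Basic Notations and Definitions}

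We write $\|\cdot\|_2$ for the Euclidean or Frobenius norm, $\|A\|_\sigma$ for the spectral norm, and $\|A^\top\|_{2,1}$ for the sum of the Euclidean norms of the rows of $A$. Thus $\|A\|_\sigma\le\|A^\top\|_{2,1}$. Fix positive numbers $s_i,b_i$, and let $\cC$ be any nonempty set of weight tuples with
\begin{equation}\label{eq:class}
\|A_i\|_\sigma\le s_i,\qquad \|A_i^\top\|_{2,1}\le b_i\qquad(1\le i\le L).
\end{equation}
The spectral complexity $R$, and the smaller quantity $R^*$ that our proof produces, are
\[
R=\Bigl(\prod_{i=1}^L\rho_is_i\Bigr)\Bigl(\sum_{i=1}^L\Bigl(\frac{b_i}{s_i}\Bigr)^{2/3}\Bigr)^{3/2},
\qquad
R^*=\Bigl(\prod_{i=1}^L\rho_is_i\Bigr)\sum_{i=1}^L\frac{b_i}{s_i}.
\]
We always have $R^*\le R$, and $R=\sqrt L\,R^*$ when the ratios $b_i/s_i$ are equal.

The sample $S=((z_t,y_t))_{t=1}^n$ takes its values in a Borel set $\Omega\subset\C^{d_0}\times\C^{d_L}$, and $Z$ is the matrix with rows $z_t$. The loss is $l_{\cA}(z,y)=\|F_{\cA}(z)-y\|_2$. We assume that $l_{\cA}\le M$ on $\Omega$ for all $\cA\in\cC$. For a family $\mathcal G$ of real functions on $\Omega$, the empirical Rademacher complexity is
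\[
\hat{\mathfrak R}_S(\mathcal G)=\frac1n\,\E_\xi\sup_{g\in\mathcal G}\sum_{t=1}^n\xi_t\,g(z_t,y_t),
\]
where $\xi_1,\dots,\xi_n$ are independent uniform signs. Suprema over $\cC$ are measurable because the loss is continuous in $\cA$.

The relative entropy of probability measures $Q\ll P$ is $\KL(Q\|P)=\E_Q\ln(dQ/dP)$. It is additive over products. A standard complex Gaussian row vector $g\in\C^d$ has density $\pi^{-d}e^{-\|g\|_2^2}$. For a column $x$, a row $a$ and $c>0$, this density gives
\begin{equation}\label{eq:gauss}
\E g=0,\qquad \E|gx|^2=\|x\|_2^2,\qquad
\KL\bigl(\mathrm{law}(a+cg)\,\big\|\,\mathrm{law}(cg)\bigr)=\frac{\|a\|_2^2}{c^2}.
\end{equation}

\section{Main Theorems and Proof Sketch}

\subsection{Generalization Bound}

\begin{theorem}[i.i.d.\ data]\label{thm:iid}
Let $S$ consist of $n\ge2$ independent draws from a distribution $\mathcal D$ on $\Omega$, and let $0<\delta<1$. With probability at least $1-\delta$, every $\cA\in\cC$ satisfies
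\[
\E_{\mathcal D}\,l_{\cA}-\frac1n\sum_{t=1}^nl_{\cA}(z_t,y_t)
\le\frac{24\|Z\|_2\sqrt{2\ln(2W)}\,\ln(n)\,R^*}{n}+3M\sqrt{\frac{\ln\frac2\delta}{2n}}.
\]
\end{theorem}

Theorem 1 of \citet{chen} has the larger right-hand side
\begin{equation}\label{eq:source}
\frac{8M}{n^{3/2}}+\frac{36\|Z\|_2\sqrt{2\ln(2W)}\,\ln(n)\,R}{n}+3M\sqrt{\frac{\ln\frac2\delta}{2n}},
\end{equation}
and is trivial for $n=1$. It is stated for a given network, which is the case $\cC=\{\cA\}$ with equality in \eqref{eq:class}. Its proof treats the whole class \eqref{eq:class} uniformly. Theorem \ref{thm:iid} contains both versions. In both, $s_i$ and $b_i$ are fixed before the sample is drawn, and Appendix C shows that this is necessary.

\begin{theorem}[sequential data]\label{thm:seq}
Let $(z_t,y_t)\in\Omega$ be adapted to a filtration $(\mathcal F_t)$, let $0<\delta<1$, and put
\[
\Delta(\cA)=\frac1n\sum_{t=1}^n\bigl(\E[l_{\cA}(z_t,y_t)\mid\mathcal F_{t-1}]-l_{\cA}(z_t,y_t)\bigr).
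\]
\textup{(a)} For each given $\cA\in\cC$, with probability at least $1-\delta$, $\Delta(\cA)\le M\sqrt{\ln(1/\delta)/(2n)}$.

\noindent\textup{(b)} If $n\ge2$ and $\|z\|_2\le\beta$ on $\Omega$, then with probability at least $1-\delta$,
\[
\sup_{\cA\in\cC}\Delta(\cA)\le\frac{24\beta\sqrt n\,\sqrt{2\ln(2W)}\,\ln(n)\,R^*}{n}+M\sqrt{\frac{\ln\frac1\delta}{2n}}.
\]
\end{theorem}

Part (a) is just the Azuma--Hoeffding inequality. It implies Theorem 2 of \citet{chen} as stated, for a given network. Part (b) is uniform over the class, with $\|Z\|_2$ replaced by its a priori bound $\beta\sqrt n$. We do not claim a uniform sequential bound in terms of the realized value of $\|Z\|_2$.

\subsection{Proof Sketch}

The proof has three steps: \textbf{I)} perturb one matrix, \textbf{II)} follow the perturbation through the network, and \textbf{III)} sum over noise levels. The outcome is inserted into the following standard result.

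\begin{theorem}[{\citealp[Theorem 3.3, rescaled]{mohri}}]\label{thm:mohri}
Let $\mathcal G$ be a family of functions from $\Omega$ to $[0,M]$, and let $S$ consist of $n$ independent draws from $\mathcal D$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies
\[
\E_{\mathcal D}\,g\le\frac1n\sum_{t=1}^ng(z_t,y_t)+2\hat{\mathfrak R}_S(\mathcal G)+3M\sqrt{\frac{\ln\frac2\delta}{2n}}.
\]
\end{theorem}

\textbf{Step I}\quad Fix $\tau>0$. For a matrix $A$ with rows $a_p$, put $r_p=\|a_p\|_2$ and $m_p=\lfloor r_p/\tau\rfloor$. Let $\widetilde A$ be the random matrix with rows
\begin{equation}\label{eq:perturb}
\widetilde a_p=
\begin{cases}
0&\text{if }m_p=0,\\
a_p+\tau\sqrt{m_p}\;g_p&\text{if }m_p\ge1,
\end{cases}
\end{equation}
where the $g_p$ are independent standard complex Gaussian rows.

The reason for this choice is as follows. Noise of variance $v$ on a row of norm $r$ costs $v$ in squared error and $r^2/v$ in relative entropy. Taking $v\approx\tau r$ makes both costs linear in $r$, so both add up to multiples of the $(2,1)$ norm. Rounding $v$ to a multiple of $\tau^2$ lets one prior serve all matrices.

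\begin{lemma}\label{lem:matrix}
Fix $b,\tau>0$ and a matrix size with at most $W$ rows. There is a probability measure $P$ such that, for every $A$ with $\|A\|_\sigma\le1$ and $\|A^\top\|_{2,1}\le b$, and all vectors $x,\widetilde x$,
\begin{align}
\E\|\widetilde A\widetilde x-Ax\|_2^2&\le\|\widetilde x-x\|_2^2+\tau b\max\{\|x\|_2^2,\|\widetilde x\|_2^2\},\label{eq:one-error}\\
\KL(\mathrm{law}(\widetilde A)\,\|\,P)&\le4b\ln(2W)/\tau.\label{eq:one-kl}
\end{align}
\end{lemma}

\textbf{Step II}\quad A rescaling reduces the problem to $\rho_i=s_i=1$. We then apply \eqref{eq:perturb} to all layers with the same $\tau$. The first term on the right of \eqref{eq:one-error} has coefficient one, so the squared errors of the layers add. This is why a plain sum over the layers appears.

\begin{lemma}\label{lem:network}
Suppose that $\rho_i=s_i=1$ for all $i$. Let $B=\sum_ib_i$ and $0<\epsilon\le1$. There are probability measures $P$ and $Q_{\cA}$, for $\cA\in\cC$, on weight tuples such that for every $\cA\in\cC$ and every $z$,
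\[
\E_{\widetilde{\cA}\sim Q_{\cA}}\|F_{\widetilde{\cA}}(z)-F_{\cA}(z)\|_2^2\le\epsilon^2\|z\|_2^2,
\qquad
\KL(Q_{\cA}\|P)\le\frac{12B^2\ln(2W)}{\epsilon^2}.
\]
\end{lemma}

\textbf{Step III}\quad The next lemma turns these two estimates into a bound on the correlation with random signs.

\begin{lemma}\label{lem:change}
Let $v$ be a measurable $\mathbb R^n$-valued function on a space with probability measure $P$. Let $\mathcal Q$ be a nonempty family of probability measures $Q$ with $\KL(Q\|P)\le K$ and $\E_Q\|v\|_2^2\le V$. Then
\[
\E_\xi\sup_{Q\in\mathcal Q}\langle\xi,\E_Qv\rangle\le\sqrt{2KV}.
\]
\end{lemma}

We apply it to the change in the losses between $\epsilon=2^{1-j}$ and $\epsilon=2^{-j}$. By Lemma \ref{lem:network}, the product $KV$ does not depend on $j$, and about $\log_4n$ values of $j$ suffice.

\begin{lemma}\label{lem:rad}
For every sample of size $n\ge2$, the family $\mathcal G=\{l_{\cA}:\cA\in\cC\}$ satisfies
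\[
\hat{\mathfrak R}_S(\mathcal G)\le\frac{12\|Z\|_2\sqrt{2\ln(2W)}\,\ln(n)\,R^*}{n}.
\]
\end{lemma}

Theorem \ref{thm:iid} follows at once from Lemma \ref{lem:rad} and Theorem \ref{thm:mohri}.

\section{Conclusions}

The spectral complexity bound for CVNNs follows from a single perturbation of the weights, and it holds with $R^*$ in place of $R$. The complex field enters only through \eqref{eq:gauss}. For real Gaussians the same identities hold with half the relative entropy, so Lemma \ref{lem:rad} also holds for real networks. It also holds for any loss that is $1$-Lipschitz in the network output, since no other property of the loss is needed. Thus the Rademacher estimate of \citet{bartlett}, with zero reference matrices, has a proof without covering numbers as well.

\appendix
\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem \ref{thm:iid}}

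\subsubsection{Proof of Lemma \ref{lem:matrix}}

If $m_p\ge1$, then \eqref{eq:gauss} gives
\[
\E|\widetilde a_p\widetilde x-a_px|^2=|a_p(\widetilde x-x)|^2+\tau^2m_p\|\widetilde x\|_2^2
\le|a_p(\widetilde x-x)|^2+\tau r_p\|\widetilde x\|_2^2.
\]
If $m_p=0$, then $r_p<\tau$, and the left side equals $|a_px|^2\le\tau r_p\|x\|_2^2$. Summing over $p$ proves \eqref{eq:one-error}, because $\|A\|_\sigma\le1$ and $\sum_pr_p\le b$.

The vector $m=(m_p)$ belongs to the set $\Lambda$ of nonnegative integer vectors with sum at most $b/\tau$. Each such vector counts the nonzero letters in some word of length $\lfloor b/\tau\rfloor$ over $\{0,1,\dots,W\}$, so $|\Lambda|\le(2W)^{b/\tau}$. For $k\in\Lambda$, let $P_k$ be the law of the matrix with rows $\tau\sqrt{k_p}\,g_p$, and let $P$ be the uniform mixture of the $P_k$. Write $Q=\mathrm{law}(\widetilde A)$. Since $dP_m/dP\le|\Lambda|$, \eqref{eq:gauss} gives
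\[
\KL(Q\|P)\le\KL(Q\|P_m)+\ln|\Lambda|
=\sum_{p:\,m_p\ge1}\frac{r_p^2}{\tau^2m_p}+\ln|\Lambda|
\le\frac b\tau\bigl(2+\ln(2W)\bigr).
\]
The last step uses $r_p\le2\tau m_p$ for $m_p\ge1$. As $2\le3\ln2$, this proves \eqref{eq:one-kl}. \qed

\subsubsection{Proof of Lemma \ref{lem:network}}

Take $\tau=\epsilon^2/(3B)$, and let $Q_{\cA}$ be the joint law of independent matrices $\widetilde A_1,\dots,\widetilde A_L$ given by \eqref{eq:perturb}. Let $P$ be the product of the measures from Lemma \ref{lem:matrix}. Adding \eqref{eq:one-kl} over the layers gives the bound on $\KL(Q_{\cA}\|P)$.

Let $x_i$ and $\widetilde x_i$ be the outputs of layer $i$ in the original and perturbed networks on input $z$. Put $D_i=\E\|\widetilde x_i-x_i\|_2^2$, so that $D_0=0$. Since $\|x_{i-1}\|_2\le\|z\|_2$, both $\|x_{i-1}\|_2^2$ and $\|\widetilde x_{i-1}\|_2^2$ are at most $2\|z\|_2^2+2\|\widetilde x_{i-1}-x_{i-1}\|_2^2$. The map $\sigma_i$ is $1$-Lipschitz and $\widetilde A_i$ is independent of $\widetilde x_{i-1}$, so \eqref{eq:one-error} yields
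\[
D_i+\|z\|_2^2\le(1+2\tau b_i)\bigl(D_{i-1}+\|z\|_2^2\bigr).
\]
Finally, $\prod_i(1+2\tau b_i)\le e^{2\epsilon^2/3}\le2^{\epsilon^2}\le1+\epsilon^2$. Hence $D_L\le\epsilon^2\|z\|_2^2$. \qed

\subsubsection{Proof of Lemma \ref{lem:change}}

For $\lambda>0$, put $h=\lambda\langle\xi,v\rangle-\lambda^2\|v\|_2^2/2$. The inequality $\cosh x\le e^{x^2/2}$ gives $\E_\xi e^h\le1$. For $Q\in\mathcal Q$ with density $q=dQ/dP$, Jensen's inequality gives
\[
\E_Qh-\KL(Q\|P)=\E_Q\ln(e^h/q)\le\ln\E_Pe^h.
\]
Therefore, for every $\xi$,
\[
\lambda\sup_{Q\in\mathcal Q}\langle\xi,\E_Qv\rangle\le K+\frac{\lambda^2V}{2}+\ln\E_Pe^h.
\]
By Jensen's inequality again, $\E_\xi\ln\E_Pe^h\le\ln\E_P\E_\xi e^h\le0$. Divide by $\lambda$ and take the infimum over $\lambda>0$. \qed

\subsubsection{Proof of Lemma \ref{lem:rad} and Theorem \ref{thm:iid}}

\emph{Normalization.} Replacing $s_i$ by $\min\{s_i,b_i\}$ preserves \eqref{eq:class} and does not increase $R^*$, so assume $s_i\le b_i$. Put $c_i=\prod_{j\le i}\rho_js_j$, with $c_0=1$. Replace $A_i$ by $A_i/s_i$, $b_i$ by $b_i/s_i$, $\sigma_i(x)$ by $\sigma_i(c_{i-1}s_ix)/c_i$, and $y$ by $y/c_L$. This divides the output of layer $i$ by $c_i$, and both sides of the claim by $c_L$. We may therefore assume that $\rho_i=s_i=1$ and $R^*=B\ge1$. Put
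\[
T=B\|Z\|_2\sqrt{2\ln(2W)}\ \ge\ \|Z\|_2 .
\]

\emph{Telescoping.} For any weight tuple $\cA$, let $u(\cA)=(l_{\cA}(z_t,y_t))_{t=1}^n\in\mathbb R^n$. For $j\ge1$, let $P^j$ and $Q^j_{\cA}$ be given by Lemma \ref{lem:network} with $\epsilon=2^{-j}$. Let $P^0=Q^0_{\cA}$ be the point mass at the zero weights. For $\cA\in\cC$, draw $\cA^j\sim Q^j_{\cA}$ independently. The loss is $1$-Lipschitz in the output, so
\begin{equation}\label{eq:levels}
\E\|u(\cA^j)-u(\cA)\|_2^2\le4^{-j}\|Z\|_2^2,
\qquad
\KL(Q^j_{\cA}\|P^j)\le12\cdot4^jB^2\ln(2W).
\end{equation}
This also holds for $j=0$, because $F_0=0$ and $\|F_{\cA}(z)\|_2\le\|z\|_2$. With $J=\lfloor\log_4n\rfloor$, write
\[
u(\cA)=u(0)+\sum_{j=1}^J\E\bigl[u(\cA^j)-u(\cA^{j-1})\bigr]+\E\bigl[u(\cA)-u(\cA^J)\bigr].
\]
We apply $\E_\xi\sup_{\cA\in\cC}\langle\xi,\cdot\rangle$ to each term.

The first term contributes $0$. The last contributes at most $\sqrt n\,2^{-J}\|Z\|_2\le2T$, by the Cauchy--Schwarz inequality and \eqref{eq:levels}. For the $j$th term of the sum, use Lemma \ref{lem:change} with the function $v(\cA',\cA'')=u(\cA')-u(\cA'')$, the measure $P^j\otimes P^{j-1}$, and the family $\{Q^j_{\cA}\otimes Q^{j-1}_{\cA}:\cA\in\cC\}$. By \eqref{eq:levels} and the triangle inequality in $L^2$, we may take
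\[
K=15\cdot4^jB^2\ln(2W),\qquad V=9\cdot4^{-j}\|Z\|_2^2 .
\]
This term therefore contributes at most $\sqrt{135}\,T\le12T$. Since $J\le\frac34\ln n$ and $2\le3\ln n$,
\[
n\,\hat{\mathfrak R}_S(\mathcal G)\le(12J+2)\,T\le12\,T\ln n .
\]
This is Lemma \ref{lem:rad}. Substituting it into Theorem \ref{thm:mohri} proves Theorem \ref{thm:iid}. \qed

\subsection{Generalization of Sequential Data}

We prove Theorem \ref{thm:seq} using the Azuma--Hoeffding inequality in the following form. Suppose that $(X_t)$ is a supermartingale and that, given $\mathcal F_{t-1}$, $X_t$ lies in an interval of length $M$. Then $X_n\le X_0+M\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$. Applied to the partial sums of $n\Delta(\cA)$, this is part (a).

\subsubsection{Sequential Rademacher Complexity}

Following \citet{rst}, let each point $w_t=(z_t,y_t)\in\Omega$ be a function of $\xi_1,\dots,\xi_{t-1}$. We claim that
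\begin{equation}\label{eq:tree}
\E_\xi\sup_{\cA\in\cC}\sum_{t=1}^n\xi_t\,l_{\cA}(w_t)\le12\beta\sqrt n\,\sqrt{2\ln(2W)}\,\ln(n)\,R^*.
\end{equation}
Repeat the proofs of Lemmas \ref{lem:change} and \ref{lem:rad}, where now the $t$th coordinates of $u$ and $v$ depend on $\xi_1,\dots,\xi_{t-1}$. The measures $P^j$ and $Q^j_{\cA}$ do not depend on the data, and \eqref{eq:levels} holds for every $\xi$ with $\beta\sqrt n$ in place of $\|Z\|_2$. The distribution of $\xi$ was used only to get $\E_\xi\langle\xi,u(0)\rangle=0$ and $\E_\xi e^h\le1$. Both still hold, by averaging over $\xi_n,\xi_{n-1},\dots,\xi_1$ in that order. This proves \eqref{eq:tree}.

\subsubsection{Proof of Theorem \ref{thm:seq}(b)}

We use the backward recursion of \citet{relax}; see \citet{tails} for the link between such arguments and tail bounds. Write $\ell(w)$ for the function $\cA\mapsto l_{\cA}(w)$ on $\cC$. It depends continuously on $w$ in the supremum norm. For bounded functions $f$ on $\cC$, define
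\[
\Phi_0(f)=\sup_{\cC}f,\qquad
\Phi_k(f)=\sup_{w\in\Omega}\tfrac12\bigl[\Phi_{k-1}(f+2\ell(w))+\Phi_{k-1}(f-2\ell(w))\bigr].
\]
By induction, each $\Phi_k$ is convex and $1$-Lipschitz for the supremum norm. Unrolling the recursion shows that $\Phi_n(0)$ is twice the supremum of the left side of \eqref{eq:tree} over all choices of the functions $w_t$.

If $w$ and $w'$ are independent and have the same law on $\Omega$, convexity gives
\begin{align*}
\E\,\Phi_{k-1}\bigl(f+\E\ell(w')-\ell(w)\bigr)
&\le\E\,\Phi_{k-1}\bigl(f+\ell(w')-\ell(w)\bigr)\\
&\le\tfrac12\E\,\Phi_{k-1}(f+2\ell(w'))+\tfrac12\E\,\Phi_{k-1}(f-2\ell(w))
\le\Phi_k(f).
\end{align*}
Now let $w_t=(z_t,y_t)$ be the actual data, and put $H_t=\sum_{k\le t}(\E[\ell(w_k)\mid\mathcal F_{k-1}]-\ell(w_k))$. Applying the last display to the conditional law of $w_t$ shows that $X_t=\Phi_{n-t}(H_t)$ is a supermartingale. Any two values of $\ell$ differ by at most $M$ in the supremum norm. Hence, given $\mathcal F_{t-1}$, $X_t$ lies in an interval of length $M$. Since $X_0=\Phi_n(0)$ and $X_n=n\sup_{\cC}\Delta$, the Azuma--Hoeffding inequality and \eqref{eq:tree} finish the proof. \qed

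\subsection{The Norm Bounds Must Be Fixed in Advance}

For general Lipschitz activations, \eqref{eq:source} cannot hold for all networks simultaneously with $R$ computed from each network's own norms. To see this, let $z$ be uniform on the unit sphere $\mathbb S$ of $\C^2$, and let $y=0$. Choose a sequence $(f_k)_{k\ge1}$ that is uniformly dense in the set of $1$-Lipschitz functions from $\mathbb S$ to $[0,1]$. Set $\phi(0)=0$ and $\phi(4^kz)=4^kf_k(z)$ for $z\in\mathbb S$. This real function is $\frac43$-Lipschitz, so it extends to $\C^2$ with the same constant.

Take $\sigma_1=(\phi,0)$, and let $\sigma_2$ be the identity. The network with weights $(4^kI,4^{-k}I)$ has loss $f_k\le1$, and its spectral complexity does not depend on $k$. For fixed $\delta$, \eqref{eq:source} is thus $O(n^{-1/2}\ln n)$ uniformly in $k$.

On the other hand, for every sample, the $f_k$ approximate the function $\min\{1,\min_t\|z-z_t\|_2\}$ arbitrarily well. This function vanishes on the sample. Its mean is at least a constant times $n^{-1/3}$, because $n$ caps of radius $cn^{-1/3}$ cover at most half of the three-dimensional sphere $\mathbb S$ when $c$ is small. So for large $n$, on every sample, one of these networks has a generalization error larger than \eqref{eq:source}.

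\end{document}
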